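\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathbf J}
\newcommand{\Q}{\mathsf Q}
\renewcommand{\P}{\mathsf P}
\newcommand{\pos}{\mathrm q}
\newcommand{\mom}{\mathrm p}
\newcommand{\SF}{\texttt{SympFlow}}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Universality for Symplectic Neural Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symplectic neural flow, or \SF{}, is a composition of time-dependent shears,
each of which updates either the momenta or the positions and equals the identity
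at time zero. Canizares, Murari, Sch\"onlieb, Sherry and Shumaylov showed that these
networks approximate the flow of every $C^2$ time-dependent Hamiltonian, uniformly
on compact sets of times and initial conditions. This work gives a shorter and
elementary proof. It rests on one identity: when the Hamiltonian is a single neuron
with generic weights, an explicit Euler step is exactly a product of three shears.
The theorem then follows from the classical density of shallow networks and one
discrete Gronwall estimate. The argument needs no averaging lemma, Poisson brackets
or nested splittings, and it does not use forward invariance of the set of initial
conditions.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Networks that are symplectic by construction have become a common model for
Hamiltonian dynamics. Most of them, including SympNets \cite{jin} and their
time-continuous version \SF{} \cite{sympflow}, are assembled from shears generated
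by a function of the positions alone or of the momenta alone. The main theoretical
result on \SF{} is its universal approximation theorem \cite[Theorem~1]{sympflow},
which says that this restriction costs no expressive power.

A proof has two obstacles to overcome. The target Hamiltonian may couple positions
and momenta arbitrarily, whereas each shear sees only one of the two. Moreover, one
network must serve for all times in an interval, and each of its shears must be the
identity at time zero.

This work removes both obstacles by exact formulas. The linear shear
$p\mapsto p+Dq$, with $D$ diagonal, turns a function of $b\cdot p$ into a function
of $Db\cdot q+b\cdot p$. In this way we reach every neuron with generic weights, and
sums of such neurons approximate any Hamiltonian. The linear shears come in mutually
inverse pairs, so they can be switched on during a short initial interval without
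changing the composition.

\subsection{Outline of the paper}
Section~\ref{sec:related} compares our argument with earlier ones.
Section~\ref{sec:methodology} recalls the architecture, proves the three-shear
identity, and states the approximation result that we quote.
Section~\ref{sec:theory} presents the theorem and Section~\ref{sec:conclusions}
concludes. The complete proof is in Appendix~\ref{app:universal}.

\subsection{Related Work}\label{sec:related}

\paragraph{Universality of position and momentum shears}
The proof in \cite{sympflow} replaces the Hamiltonian by a polynomial and cuts its
flow into short pieces. It then quotes a lemma of Turaev \cite{turaev} to imitate
each piece by the time-one map of a perturbed oscillator. Each oscillator is replaced
by a separable network Hamiltonian, whose flow is split a second time. The recent
extension to conformally symplectic flows \cite{cosynflow} follows the same route.

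Berger and Turaev \cite{bergerturaev} gave a different, short proof that shears
generate a dense group of Hamiltonian maps. They show that the Hamiltonians with
approximable flows form a closed Lie algebra, write Fourier modes as sums of double
Poisson brackets, and then treat time dependence. Their result also holds on tori, in
the analytic topology, and with parameters. To deduce the \SF{} theorem from it, one
must still smooth the Hamiltonian, arrange that every factor is the identity at time
zero, and pass to network potentials. Table~\ref{tab:comparison} compares the three
arguments.

\begin{table}[ht]
\small\centering
\caption{\textbf{Ingredients of the proofs.}}\label{tab:comparison}
\begin{tabular}{p{2.8cm}p{4cm}p{4cm}p{3.2cm}}
\toprule
 & Canizares et al.\ \cite{sympflow} & Berger--Turaev \cite{bergerturaev} & This work\\
\midrule
Source of the coupling of $q$ and $p$
 & Turaev's lemma, quoted
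 & Second-order commutator expansions, double brackets
 & The exact identity \eqref{eq:identity}\\[3pt]
Propagation of errors
 & Two Gronwall estimates with exit times, two nested splittings
 & Three discretizations: sums, brackets, time dependence
 & One discrete Gronwall estimate\\[3pt]
Density results
 & Polynomials and shallow networks
 & Trigonometric polynomials
 & Shallow networks\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ridge Hamiltonians and jolt maps}
The first half of our proof uses a known idea. Feng and Wang \cite{fengwang} split
polynomial Hamiltonians into parts for which the explicit Euler method is exact, and
Forstneri\v{c} \cite{forstneric} used shears in arbitrary directions to approximate
holomorphic symplectic automorphisms. The work closest to ours is that of Tapley
\cite{tapley}, who proves universality at a fixed time by splitting the Hamiltonian
into ridge functions. His layers move $q$ and $p$ simultaneously, so they are not
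\SF{} layers. Conjugating a shear by a linear symplectic map is also classical: it
gives the jolt maps of accelerator physics \cite{dragtabell,blanes}, and a similar
device appears in \cite{jin}. We claim no novelty for these ingredients. Our
contribution is to combine them using a single diagonal shear as the conjugating map,
and to make the resulting product admissible at time zero.

\paragraph{Non-separable systems}
Janik and Benner \cite{janikbenner} observed that a composition of position and
momentum shears, all starting at the identity, has a separable Hamiltonian at time
zero. Remark~\ref{rem:initial} explains how this fits with universality.

\subsection{Main contributions}
\begin{itemize}
\item We prove \cite[Theorem~1]{sympflow} in full, without any lemma from
\cite{sympflow}, \cite{turaev} or \cite{bergerturaev}. Beyond basic calculus and ODE
theory, we use only the density of shallow networks, which the original proof also
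uses.
\item We give the dependence of the shears on time by explicit formulas. Uniformity
in time and the condition at time zero can be read off from them.
\item We allow any length of the time interval, and we weaken forward invariance to
existence of the solutions.
\end{itemize}

\section{Methodology}\label{sec:methodology}

Let $H:\R\times\R^{2d}\to\R$ be of class $C^2$ and write $x=(q,p)$ with
$q,p\in\R^d$. We denote by $\phi_{H,t}(x)$ the value at time $t$ of the solution of
\begin{equation}\label{eq:ode}
\dot z=X(t,z):=\J\nabla_xH(t,z),\qquad z(0)=x,\qquad
\J=\begin{pmatrix}0&\mathbf I_d\\-\mathbf I_d&0\end{pmatrix}.
\end{equation}

\subsection{The \SF{} architecture}
A function $V\in C^1(\R^d)$ generates the two shears
\[
\Q[V](q,p)=\bigl(q,\;p-\nabla V(q)\bigr),\qquad
\P[V](q,p)=\bigl(q+\nabla V(p),\;p\bigr).
\]
Note that $\Q[V]\circ\Q[W]=\Q[V+W]$ and that $\Q[0]$ is the identity. The same holds
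for $\P$.

Fix an activation $\sigma\in C^2(\R)$ that is not a polynomial, such as $\tanh$. Let
$\mathcal F_\sigma(\R^\ell)$ be the set of networks with one hidden layer, that is,
the linear span of the functions $z\mapsto\sigma(v\cdot z+\gamma)$ with $v\in\R^\ell$
and $\gamma\in\R$. Following \cite{sympflow}, a \SF{} with $L$ layers is a family of
maps
\begin{equation}\label{eq:sympflow}
\begin{gathered}
\bar\psi_t=\phi^L_{\mom,t}\circ\phi^L_{\pos,t}\circ\cdots\circ
\phi^1_{\mom,t}\circ\phi^1_{\pos,t},\\
\phi^i_{\pos,t}=\Q\bigl[V^i_\pos(t,\cdot)-V^i_\pos(0,\cdot)\bigr],\qquad
\phi^i_{\mom,t}=\P\bigl[V^i_\mom(t,\cdot)-V^i_\mom(0,\cdot)\bigr],
\end{gathered}
\end{equation}
whose potentials $V^i_\pos,V^i_\mom$ belong to $\mathcal F_\sigma(\R^{1+d})$. The
proof in \cite{sympflow} produces potentials of this class. Deeper potentials are
covered in Remark~\ref{rem:potentials}.

\subsection{The Euler step of a ridge Hamiltonian}
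The explicit Euler step of unit length for the Hamiltonian $f(w\cdot x)$ is
$x\mapsto x+f'(w\cdot x)\J w$. For generic $w$ it is a product of three shears.

\begin{proposition}[Three-shear identity]\label{pr:identity}
Let $f\in C^1(\R)$, and let $w=(a,b)\in\R^d\times\R^d$ be such that no entry of $b$
is zero. Set $D=\diag(a_1/b_1,\ldots,a_d/b_d)$, $U(q)=\frac12q^\top Dq$ and
$W(p)=f(b\cdot p)$. Then, for all $x\in\R^{2d}$,
\begin{equation}\label{eq:identity}
\bigl(\Q[U]\circ\P[W]\circ\Q[-U]\bigr)(x)=x+f'(w\cdot x)\,\J w.
\end{equation}
\end{proposition}
\begin{proof}
Since $D$ is symmetric and $Db=a$, we have $b\cdot(p+Dq)=w\cdot x$. With
$\lambda=f'(w\cdot x)$, the three shears therefore act as
\[
(q,p)\;\longmapsto\;(q,\,p+Dq)\;\longmapsto\;(q+\lambda b,\,p+Dq)
\;\longmapsto\;(q+\lambda b,\,p-\lambda a).
\]
The last point is $x+\lambda\J w$, because $\J w=(b,-a)$.
\end{proof}

\subsection{Density of shallow networks}
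We quote the following standard result of approximation theory.

\begin{proposition}[Case of first derivatives in {\cite[Theorem~4.1]{pinkus}}]
\label{pr:density}
Let $\sigma\in C^1(\R)$ not be a polynomial. For every $f\in C^1(\R^\ell)$, every
compact set $K\subset\R^\ell$ and every $\eta>0$, there is
$g\in\mathcal F_\sigma(\R^\ell)$ with $\max_K|f-g|<\eta$ and
$\max_K\norm{\nabla f-\nabla g}<\eta$.
\end{proposition}

\section{Theoretical analysis of the SympFlow}\label{sec:theory}

We now state the universal approximation theorem. If $\Omega$ is forward invariant,
as assumed in \cite[Theorem~1]{sympflow}, then the solutions starting in $\Omega$
exist for all $t\ge0$. The statement below therefore contains the original one.

\begin{thm}[Universality of \SF{}]\label{thm:universal}
Let $H\in C^2(\R\times\R^{2d})$, let $\Delta t>0$, and let $\Omega\subset\R^{2d}$ be
compact. Assume that the solution of \eqref{eq:ode} exists on $[0,\Delta t]$ for every
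$x\in\Omega$. Then, for each $\varepsilon>0$, some \SF{} $\bar\psi_t$ satisfies
\[
\sup_{t\in[0,\Delta t],\;x\in\Omega}\norm{\bar\psi_t(x)-\phi_{H,t}(x)}<\varepsilon.
\]
\end{thm}

\begin{proof}[Outline of the proof of Theorem~\ref{thm:universal}]
Appendix~\ref{app:universal} carries out four steps.
\begin{enumerate}
\item Approximate the gradient of $H$ by that of a sum of neurons.
\item Integrate the system by taking one Euler step for each neuron in turn.
\item Write every Euler step as three shears, all equal to the identity at $t=0$.
\item Replace the potentials of these shears by networks.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Other potentials]\label{rem:potentials}
The class of admissible potentials enters only in Step~4, and only through its
density in $C^1$ on compact sets. Networks with any fixed number of hidden layers
have this property. Indeed, if $\sigma'(c)\ne0$, then
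$u\mapsto(\sigma(c+\kappa u)-\sigma(c))/(\kappa\sigma'(c))$ tends to the identity in
$C^1$ on compact sets as $\kappa\to0$, so it can serve as an extra layer.
\end{remark}

\begin{remark}[The initial interval]\label{rem:initial}
The family built in Step~3 stays at rest for a short time, so it does not follow the
velocity of the flow near $t=0$. In general no \SF{} can. Differentiating
\eqref{eq:sympflow} at $t=0$ shows that the initial velocity of $q$ depends on $p$
alone, which is the obstruction found in \cite{janikbenner}. For $H=q^2+qp+p^2$, the
true velocity of $q$ at $(\pm1,0)$ is $\pm1$. Every \SF{} thus makes a velocity error
of at least $1$ at one of these two points. This is compatible with
Theorem~\ref{thm:universal}, which concerns the maps and not their time derivatives.
\end{remark}

\section{Conclusions and further work}\label{sec:conclusions}

We have derived the universality of \SF{} from an algebraic identity and the
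convergence of a first-order method. With $m$ neurons in the approximation of $H$ and
$N$ time steps, the network has $mN+1$ layers. We have not bounded $m$, $N$ or the
widths in terms of $\varepsilon$, and doing so under smoothness assumptions on $H$ is
a natural next step. The construction also suggests testing layers that contain a
pair of mutually inverse linear shears when the target system is not separable.

\appendix

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Write $T=\Delta t$ and $\phi_t=\phi_{H,t}$. The map $(t,x)\mapsto\phi_t(x)$ is
continuous on the compact set $[0,T]\times\Omega$. Choose a closed ball
$B\subset\R^{2d}$ containing every point within $\norm{\cdot}$-distance $1$ of its
image. Since $X$ is $C^1$, the maps $X(s,\cdot)$, $s\in[0,T]$, have a common Lipschitz
constant $\Lambda$ on $B$. Fix $\eta>0$ with
\begin{equation}\label{eq:eta}
2\eta Te^{\Lambda T}\le\min\{1,\varepsilon/3\}.
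\end{equation}

\subsection*{Step 1: Approximation by a sum of neurons}

Apply Proposition~\ref{pr:density} to $H$ on $[0,T]\times B$. It gives a network
$\sum_{j=1}^m g_j(s,w_j\cdot x)$, with $g_j(s,u)=c_j\sigma(u+\beta_js+\gamma_j)$ and
$w_j=(a_j,b_j)\in\R^d\times\R^d$, such that
\begin{equation}\label{eq:ridge}
\max_{[0,T]\times B}\Bigl\|\sum_{j=1}^mX_j-X\Bigr\|_\infty<\eta,
\qquad\text{where}\quad X_j(s,x):=\partial_ug_j(s,w_j\cdot x)\,\J w_j.
\end{equation}
The maximum depends continuously on the weights and the inequality is strict. After a
small perturbation we may therefore assume that no entry of any $b_j$ is zero.

\subsection*{Step 2: Convergence of the Euler steps}

Define the Euler steps and their product by
\[
E^j_{s,h}(x)=x+hX_j(s,x),\qquad \Phi_{s,h}=E^m_{s,h}\circ\cdots\circ E^1_{s,h}.
\]
For $N\in\mathbb N$ and $r\in[0,T]$, set
\[
\Psi_r=\Phi_{(N-1)h,h}\circ\cdots\circ\Phi_{h,h}\circ\Phi_{0,h},\qquad h=r/N.
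\]

\begin{lemma}\label{lem:euler}
If $N$ is large enough, then $\norm{\Psi_r(x)-\phi_r(x)}\le\varepsilon/3$ for all
$r\in[0,T]$ and $x\in\Omega$.
\end{lemma}
\begin{proof}
The map $(s,h,y)\mapsto\Phi_{s,h}(y)$ is $C^1$. All its factors are the identity at
$h=0$, so the chain rule gives $\partial_h\Phi_{s,h}(y)|_{h=0}=\sum_jX_j(s,y)$. By
\eqref{eq:ridge} and uniform continuity on compact sets, there is $h_0>0$ such that
\[
\norm{\partial_h\Phi_{s,h}(y)-X(s,y)}\le\eta,\qquad
\norm{X(s+h,\phi_{s+h}(x))-X(s,\phi_s(x))}\le\eta
\]
whenever $0\le h\le h_0$, $0\le s\le T-h$, $y\in B$ and $x\in\Omega$. Integrating in
$h$ gives, in the same range,
\begin{equation}\label{eq:local}
\norm{\Phi_{s,h}(y)-y-hX(s,y)}\le\eta h,\qquad
\norm{\phi_{s+h}(x)-\phi_s(x)-hX(s,\phi_s(x))}\le\eta h.
\end{equation}

Let $N\ge T/h_0$, $r\in[0,T]$, $h=r/N$ and $x\in\Omega$. Put $y_0=x$,
$y_{n+1}=\Phi_{nh,h}(y_n)$ and $e_n=\norm{y_n-\phi_{nh}(x)}$. We show by induction
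that
\[
e_n\le2\eta\,nh\,e^{\Lambda nh},\qquad n=0,\ldots,N.
\]
This is clear for $n=0$. If it holds for some $n<N$, then $e_n\le1$ by
\eqref{eq:eta}, so $y_n\in B$. Hence \eqref{eq:local} and the Lipschitz bound yield
\[
e_{n+1}\le(1+\Lambda h)e_n+2\eta h\le2\eta\,(n+1)h\,e^{\Lambda(n+1)h}.
\]
Finally, $y_N=\Psi_r(x)$, and $e_N\le\varepsilon/3$ by \eqref{eq:eta}.
\end{proof}

We fix such an $N$ from now on.

\subsection*{Step 3: Factorization into shears that start at the identity}

Choose $\delta>0$ such that $\norm{\phi_t(x)-\phi_r(x)}\le\varepsilon/3$ whenever
$x\in\Omega$, $t,r\in[0,T]$ and $|t-r|\le2\delta$. Let $\chi:\R\to[0,1]$ be smooth,
equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[\delta,\infty)$. Define the
delayed time $\rho(t)=t\,\chi(t-\delta)$. It vanishes for $t\le\delta$, equals $t$ for
$t\ge2\delta$, and lies in $[0,t]$ for $t\ge0$. Thus $|t-\rho(t)|\le2\delta$ on
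$[0,T]$, and Lemma~\ref{lem:euler} gives
\begin{equation}\label{eq:delayed}
\norm{\Psi_{\rho(t)}(x)-\phi_t(x)}\le2\varepsilon/3,\qquad t\in[0,T],\ x\in\Omega.
\end{equation}

Let $h(t)=\rho(t)/N$, and let $D_j$ be the diagonal matrix with $D_jb_j=a_j$. For
$1\le j\le m$ and $0\le n<N$, define the potentials
\[
U_j(t,q)=\tfrac12\chi(t)\,q^\top D_jq,\qquad
W_{n,j}(t,p)=h(t)\,g_j\bigl(nh(t),\,b_j\cdot p\bigr).
\]
They are $C^2$ on $\R^{1+d}$ and vanish at $t=0$. For every $t\in[0,T]$,
\begin{equation}\label{eq:factor}
E^j_{nh(t),h(t)}=\Q[U_j(t,\cdot)]\circ\P[W_{n,j}(t,\cdot)]\circ\Q[-U_j(t,\cdot)].
\end{equation}
Indeed, if $t\ge\delta$, then $\chi(t)=1$ and this is Proposition~\ref{pr:identity}
with $f=h(t)g_j(nh(t),\cdot)$. If $t\le\delta$, then $h(t)=0$, the outer shears
cancel, and both sides are the identity.

Substitute \eqref{eq:factor} for the $mN$ Euler steps in $\Psi_{\rho(t)}$, merge
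adjacent $\Q$-shears, and compose with a final $\P[0]$. This writes $\Psi_{\rho(t)}$ in
the form \eqref{eq:sympflow} with $L=mN+1$, where the potentials are $C^2$ functions
but not yet networks.

\subsection*{Step 4: Passing to network potentials}

For each of these $2L$ potentials $V$, apply Proposition~\ref{pr:density} on the ball
of radius $k$ with tolerance $1/k$. We obtain $V_k\in\mathcal F_\sigma(\R^{1+d})$ with
$\nabla V_k\to\nabla V$ uniformly on compact sets. Let $\bar\psi^k_t$ be the \SF{} with
the potentials $V_k$. Each of its shears converges to the corresponding shear of
$\Psi_{\rho(t)}$, uniformly for $(t,x)$ in compact sets.

Composition preserves this kind of convergence. To see this, let $F_k\to F$ and
$G_k\to G$ uniformly on compact sets, with $F$ and $G$ continuous. For compact $K$ and
large $k$, the sets $G_k(K)$ and $G(K)$ lie in one compact set, so both terms in
\[
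F_k\circ G_k-F\circ G=(F_k-F)\circ G_k+(F\circ G_k-F\circ G)
\]
tend to zero uniformly on $K$. Apply this $2L-1$ times, viewing each shear $S_t$ as
the map $(t,x)\mapsto(t,S_t(x))$. For large $k$ we obtain
\[
\sup_{t\in[0,T],\;x\in\Omega}\norm{\bar\psi^k_t(x)-\Psi_{\rho(t)}(x)}<\varepsilon/3.
\]
Together with \eqref{eq:delayed}, this proves Theorem~\ref{thm:universal}.
\hfill$\blacksquare$

\end{document}
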